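\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{fullpage}
\usepackage[square,sort,comma,numbers]{natbib}

\newcommand{\svskip}{\vspace{1.75mm}}
\newcommand{\dist}{\mathop{\rm dist}\nolimits}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bzero}{\boldsymbol{0}}

\newtheorem{proposition}{Proposition}

\begin{document}

\title{Convergence of MM Algorithms: A Short Proof and Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Majorization-minimization (MM) algorithms decrease an objective $h(\bx)$ by
minimizing a succession of surrogates. Keys, Zhou, and Lange showed that the
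iterates converge to a critical point when $h(\bx)$ is coercive, continuous, and
subanalytic and the surrogates are $\mu$-strongly convex with $L$-Lipschitz
gradients on the initial sublevel set. Their proof rests on the nonsmooth
{\L}ojasiewicz inequality. We prove the same theorem without any form of that
inequality. On each level set of $h(\bx)$, choose a point minimizing the upper
Moreau envelope of $h(\bx)$. A few lines of algebra show that every MM step is at
most $\sqrt{2L/\mu}$ times the distance between the chosen points on the same two
levels. The coordinates of these points are eventually monotone, so the bounds
telescope. The only result imported from geometry is that globally subanalytic
sets form an o-minimal structure. For semialgebraic objectives the
Tarski--Seidenberg theorem suffices.

\svskip
\noindent \textit{Math Subject Classifications:} 90C26, 65K05, 32B20
\end{abstract}

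\section{Introduction}

It is easy to show that the objective values of a descent algorithm settle down.
Showing that the iterates do so is another matter, because their steps can shrink
to zero while they wander forever along a continuum of critical points. The
current paper revisits this question for majorization-minimization (MM)
algorithms. The main convergence theorem of Keys, Zhou, and Lange
\citep[Proposition 7]{keys} rules out wandering when the objective $h(\bx)$ is
coercive, continuous, and subanalytic and the surrogates are uniformly strongly
convex and smooth. The theorem covers proximal distance algorithms with nonconvex
constraints, and it reappears in \citep[Proposition 2.12]{lange} and
\citep[Proposition 4.2]{landeros}.

The proofs known to us all pass through a {\L}ojasiewicz inequality, which bounds
the size of a subgradient from below in terms of the gap in objective values. The
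inequality was extended to o-minimal structures by Kurdyka \citep{kurdyka} and to
nonsmooth functions in \citep{bdl,bdls}. The argument leading from it to
convergence of iterates was developed in \citep{absil,attouch09,attouch13} and
remains standard in recent work on MM algorithms \citep{adly}. That argument is
short because most of the labor goes into the inequality.

Our ingredients have clear precedents. The closest is the \emph{talweg}, or valley
line, which joins the points of smallest gradient on successive level sets.
Kurdyka \citep{kurdyka} used such a curve to prove his inequality, and D'Acunto and
Kurdyka \citep{dacunto} used it to bound the length of gradient trajectories. The
idea is carried to nonsmooth functions in \citep{bdlm} and to sweeping processes in
\citep{daniilidis}. From this literature we borrow the plan of comparing a
trajectory with a tame curve that is extremal on each level set. The envelope we
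employ is the sup-convolution form \citep{lasry} of Moreau's envelope
\citep{moreau}. A related auxiliary function, the minimum value of the surrogate,
figures in the MM analysis of Bolte and Pauwels \citep{pauwels}, who apply
Kurdyka's inequality to it.

What appears to be new is the idea of minimizing the envelope, in place of the
gradient norm, on each level set. This change has three benefits: a) each step of
the algorithm is bounded directly by a chord of the curve, b) neither the objective
nor the curve is ever differentiated, and c) the estimate that proves convergence
also proves that the limit is critical.

The rest of the paper runs as follows. Section \ref{sec:derivation} derives the
comparison between steps and chords. Section \ref{sec:convergence} states the one
geometric fact we assume and proves the theorem, which is Proposition
\ref{prop:main}. Section \ref{sec:examples} gives two examples, and Section
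\ref{sec:discussion} compares the proof with the usual one.

\section{Derivation}
\label{sec:derivation}

Let $h:\mathbb{R}^p \to \mathbb{R}$ be continuous and coercive. At the iterate
$\bx_k$, an MM algorithm forms a surrogate with $g(\bx \mid \bx_k) \ge h(\bx)$ for
all $\bx$ and $g(\bx_k \mid \bx_k) = h(\bx_k)$, and it takes $\bx_{k+1}$ to minimize
the surrogate. Hence $h(\bx_{k+1}) \le g(\bx_{k+1} \mid \bx_k) \le h(\bx_k)$, and
the iterates stay in the compact set
\[
K \;=\; \{\bx : h(\bx) \le h(\bx_0)\}.
\]
As in \citep{keys}, we assume that every surrogate is $\mu$-strongly convex, is
differentiable at the points of $K$, and satisfies
\begin{equation}
\|\nabla g(\ba \mid \bx_k)-\nabla g(\bb \mid \bx_k)\| \;\le\; L\|\ba-\bb\|
\qquad \text{for all } \ba,\bb \in K. \label{lipschitz}
\end{equation}
The positive constants $\mu$ and $L$ do not depend on $k$. The set $K$ need not be
convex, and nothing more is assumed about how the surrogate varies with $k$.

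Our main tool is the envelope
\begin{equation}
H(\by) \;=\; \max_{\bx \in K}\,\big[h(\bx)-L\|\bx-\by\|^2\big], \label{envelope}
\end{equation}
which is continuous because $K$ is compact. For each $t$ in the interval
$h(K)=[\min h,\,h(\bx_0)]$, let $\bgamma(t)$ minimize $H(\by)$ over the level set
$\{\by : h(\by)=t\}$. We break ties lexicographically, by minimizing the coordinate
$y_1$ among the minimizers, then $y_2$, and so forth. Each stage leaves a nonempty
compact set, and the last leaves a single point. Although we speak of $\bgamma(t)$
as a curve, it may have jumps.

\begin{proposition} \label{prop:chord}
Under these assumptions, the points $\by_k=\bgamma[h(\bx_k)]$ satisfy
\[
\|\bx_{k+1}-\bx_k\| \;\le\; \sqrt{\frac{2L}{\mu}}\,\|\by_{k+1}-\by_k\|
\qquad \text{for all } k \ge 0.
\]
\end{proposition}
\noindent {\bf Proof:} Take any $\bx \in K$. Majorization, convexity of the
surrogate, and condition (\ref{lipschitz}) with
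$\nabla g(\bx_{k+1} \mid \bx_k)=\bzero$ give in turn
\begin{eqnarray*}
h(\bx) \;\le\; g(\bx \mid \bx_k)
& \le & g(\bx_{k+1} \mid \bx_k)+\nabla g(\bx \mid \bx_k)^t(\bx-\bx_{k+1}) \\
& \le & g(\bx_{k+1} \mid \bx_k)+L\|\bx-\bx_{k+1}\|^2 .
\end{eqnarray*}
This bound and strong convexity of the surrogate at its minimum point imply
\begin{equation}
H(\bx_{k+1}) \;\le\; g(\bx_{k+1} \mid \bx_k)
\;\le\; h(\bx_k)-\frac{\mu}{2}\|\bx_{k+1}-\bx_k\|^2. \label{upper}
\end{equation}
On the other hand, $\by_{k+1}$ minimizes $H$ on the level set containing
$\bx_{k+1}$, and $\by_k$ is a point of $K$ with $h(\by_k)=h(\bx_k)$. The choice
$\bx=\by_k$ in definition (\ref{envelope}) therefore yields
\begin{equation}
H(\bx_{k+1}) \;\ge\; H(\by_{k+1})
\;\ge\; h(\bx_k)-L\|\by_{k+1}-\by_k\|^2. \label{lower}
\end{equation}
Comparing inequalities (\ref{upper}) and (\ref{lower}) completes the proof.
\qed

\section{Convergence}
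\label{sec:convergence}

It remains to sum the chords, and here subanalyticity enters. A subset of
$\mathbb{R}^n$ is semianalytic if near each point of $\mathbb{R}^n$ it is given by a
finite Boolean combination of real analytic inequalities. It is subanalytic if near
each point of $\mathbb{R}^n$ it is the projection of a bounded semianalytic set. A
function is subanalytic if its graph is. Gabrielov's theorem \citep{gabrielov}, in
the form given by van den Dries \citep{dries86}, supplies a class of subsets of the
spaces $\mathbb{R}^n$ with the following properties:
\begin{description}
\item[a)] It contains all semialgebraic sets and all bounded subanalytic sets.
\item[b)] It is closed under finite unions, complements, Cartesian products, and
coordinate projections.
\item[c)] Its members in $\mathbb{R}$ are finite unions of points and intervals.
\end{description}
The members of this class are the globally subanalytic sets. For brevity we call
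them \emph{definable}, and we call a map definable if its graph is. Since
projection expresses the phrase ``there exists,'' a set is definable whenever it is
described by a finite formula built from definable sets, polynomial inequalities,
logical connectives, and quantifiers over real variables.

We need one consequence of these properties. It is a weak form of the classical
monotonicity theorem \citep{pillay,dries98}. To keep all of the work in view, we
include the standard sign argument, which is short over the real numbers. Monotone
means nondecreasing or nonincreasing.

\begin{proposition} \label{prop:monotone}
A definable function $\phi:(a,b) \to \mathbb{R}$ is monotone on $(a,c)$ for some
$c \in (a,b)$.
\end{proposition}
\noindent {\bf Proof:} Fix $t \in (a,b)$. By property c), the quotient
$[\phi(s)-\phi(t)]/(s-t)$ has a constant sign $\sigma_-(t) \in \{-1,0,1\}$ for $s$
just left of $t$ and a constant sign $\sigma_+(t)$ for $s$ just right of $t$. The
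functions $\sigma_-$ and $\sigma_+$ are definable, so by c) again they are constant
on some interval $(a,c)$. If $\sigma_-\sigma_+=-1$ there, then every point of
$(a,c)$ is a strict local extremum. But there are only countably many of these,
since each is the unique minimum or unique maximum point on an interval with
rational endpoints. Replacing $\phi$ by $-\phi$ if necessary, we may therefore
assume $\sigma_- \ge 0$ and $\sigma_+ \ge 0$ on $(a,c)$. Given $a<s<t<c$, put
$u=\sup\{r \in [s,t] : \phi(r) \ge \phi(s)\}$. The condition $\sigma_-(u) \ge 0$
gives $\phi(u) \ge \phi(s)$, and the condition $\sigma_+(u) \ge 0$ then forces
$u=t$. Thus $\phi(t) \ge \phi(s)$.
\qed \svskip

Following \citep[Proposition 6]{keys}, we call $\bz$ critical when $\bzero$ belongs
to the Fr\'echet subdifferential $\partial^F(-h)(\bz)$. Written out, this means
\begin{equation}
h(\bx) \;\le\; h(\bz)+o(\|\bx-\bz\|) \qquad \text{as } \bx \to \bz. \label{critical}
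\end{equation}
If $h(\bx)$ is differentiable at $\bz$, the condition is simply
$\nabla h(\bz)=\bzero$. We can now prove the theorem of Keys, Zhou, and Lange.

\begin{proposition} \label{prop:main}
Let the objective $h(\bx)$ of an MM algorithm be coercive, continuous, and
subanalytic. If the surrogates are $\mu$-strongly convex and obey condition
(\ref{lipschitz}) on $K=\{\bx : h(\bx) \le h(\bx_0)\}$, then
$\sum_k \|\bx_{k+1}-\bx_k\| < \infty$, and $\bx_k$ converges to a critical point.
\end{proposition}
\noindent {\bf Proof:} The graph of $h$ over $K$ is the intersection of the full
graph with a half-space. It is bounded and subanalytic and hence definable. It
follows that $K$ and $H$ are definable. So is $\bgamma$, because $\by=\bgamma(t)$
says that $\by \in K$, that $h(\by)=t$, and that $(H(\by),\by)$ is
lexicographically at most $(H(\bw),\bw)$ for all $\bw \in K$ with $h(\bw)=t$.

The values $h(\bx_k)$ decrease to a limit $\bar{h}$. If they reach it, then
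$\by_k=\bgamma[h(\bx_k)]$ is eventually constant. If they do not, apply Proposition
\ref{prop:monotone} to each coordinate of $\bgamma$ on $(\bar{h},h(\bx_0))$. In
either case every coordinate of $\by_k$ is monotone in $k$ from some index $m$
onward. For $n>m$, Proposition \ref{prop:chord} now gives
\[
\sum_{k=m}^{n-1}\|\bx_{k+1}-\bx_k\|
\;\le\; \sqrt{\frac{2L}{\mu}}\,\sum_{k=m}^{n-1}\|\by_{k+1}-\by_k\|_1
\;=\; \sqrt{\frac{2L}{\mu}}\,\|\by_n-\by_m\|_1 .
\]
The right-hand side is bounded because $\by_n \in K$. Thus the steps are summable,
and $\bx_k$ converges to a point $\bz \in K$.

Taking limits in inequality (\ref{upper}) shows that $H(\bz) \le h(\bz)$. In other
words,
\[
h(\bx) \;\le\; h(\bz)+L\|\bx-\bz\|^2 \qquad \text{for all } \bx \in K.
\]
If $h(\bz)<h(\bx_0)$, then $K$ is a neighborhood of $\bz$, and condition
(\ref{critical}) follows. If $h(\bz)=h(\bx_0)$, then $h(\bx_k)$ and $\by_k$ are
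constant, and Proposition \ref{prop:chord} gives $\bx_k=\bz$ for all $k$. In this
case $\nabla g(\bz \mid \bx_0)=\bzero$, so
$h(\bx) \le g(\bx \mid \bx_0) = h(\bz)+o(\|\bx-\bz\|)$, which is again condition
(\ref{critical}).
\qed \svskip

The proof uses subanalyticity only to ensure that the restriction of $h(\bx)$ to
$K$ is definable. It also makes no appeal to closedness of the algorithm map, the
hypothesis under which \citep[Proposition 6]{keys} shows limit points to be
critical.

\section{Examples}
\label{sec:examples}

The first example recovers the application that motivated the theorem. The second
displays the curve $\bgamma(t)$ explicitly.

\subsection{Proximal Distance Algorithms}

Given a loss $f(\bx)$, nonempty closed sets $S_1,\ldots,S_r$, convex weights
$\alpha_i$, and a fixed $\rho>0$, the proximal distance algorithm \citep{keys} uses
\[
h(\bx) = f(\bx)+\frac{\rho}{2}\sum_{i=1}^r \alpha_i \dist(\bx,S_i)^2,
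\qquad
g(\bx \mid \bx_k) = f(\bx)+\frac{\rho}{2}\sum_{i=1}^r \alpha_i\|\bx-\bp_{ik}\|^2,
\]
where $\bp_{ik}$ is any point of $S_i$ nearest to $\bx_k$. Suppose that $f(\bx)$ and
the $S_i$ are subanalytic, $\nabla f(\bx)$ is locally Lipschitz,
$f(\bx)+\frac{\rho}{2}\|\bx\|^2$ is $\mu$-strongly convex, and $h(\bx)$ is coercive.
Each surrogate differs from $f(\bx)+\frac{\rho}{2}\|\bx\|^2$ by an affine function,
so the same $\mu$ and $L$ serve for all $k$. On a closed ball containing $K$, the
loss is definable, and $\dist(\bx,S_i)=\dist(\bx,S_i \cap B)$ for a sufficiently
large closed ball $B$. Hence $h(\bx)$ is definable on $K$. The iterates converge to
a critical point no matter which nearest points are selected.

\subsection{Gradient Descent on a Quadratic}

Let $h(\bx)=\frac{1}{2}\sum_i \lambda_i x_i^2$ with
$0<\lambda_1<\lambda_2 \le \cdots \le \lambda_p \le L$, and take $\bx_0 \ne \bzero$.
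Gradient descent with step length $1/L$ is an MM algorithm with $\mu=L$. For $\by$
near the origin, the maximum in definition (\ref{envelope}) occurs at
$x_i=2Ly_i/(2L-\lambda_i)$, and
\[
H(\by) \;=\; \sum_{i=1}^p \frac{2L}{2L-\lambda_i}\cdot\frac{\lambda_i y_i^2}{2}.
\]
The weight $2L/(2L-\lambda_i)$ is smallest for $i=1$. For small $t$ it follows that
$\bgamma(t)=(-\sqrt{2t/\lambda_1},0,\ldots,0)$, so the curve runs along the floor of
the valley. If $\bx_0$ lies on the first axis, then steps and chords eventually
have equal length, while Proposition \ref{prop:chord} allows a ratio of $\sqrt{2}$.

\section{Discussion}
\label{sec:discussion}

A fair comparison of proofs should start both from properties a) through c). The
usual route first proves a {\L}ojasiewicz inequality \citep{kurdyka,bdl,bdls}. It
selects a curve of nearly minimal slope and shows that the curve is differentiable.
It then differentiates the objective along the curve by a nonsmooth chain rule or a
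stratification, and it builds a concave desingularizing function by Puiseux
expansion or integration. The convergence proof of \citep{keys} next bounds a
subgradient by the step length, makes the inequality uniform over the set of limit
points, and exploits concavity to reach a telescoping sum. Our route keeps only the
selection of a curve and the monotonicity of its coordinates, both established
above. Inequalities (\ref{upper}) and (\ref{lower}) replace everything else.

The argument applies word for word when the restriction of $h(\bx)$ to $K$ is
definable in any o-minimal structure on the real field, that is, in any class that
contains the semialgebraic sets and has properties b) and c). One thing it does not
supply is an explicit rate of convergence. The theorem asserts none, and for rates
the {\L}ojasiewicz exponent remains the natural tool \citep{attouch09}. The argument
also depends on the descent property. It would be interesting to know whether a
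similar comparison of steps and chords holds for accelerated MM algorithms, which
lack that property.

\end{document}
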